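# How Much Can a Debiased Estimator Gain from a Source Subsample? Minimax Bounds for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Wong (2026) remove transfer bias by fusing a source subsample with the target data and taking one Newton step on the target risk. Under squared loss this step returns target least squares, so the source is discarded along with the bias. This paper determines how much of the source can be kept. We work in the linear model with standard Gaussian noise, $p$ covariates, $n$ target observations and $r$ source observations. An estimator is called debiased if it is unbiased for the target coefficient under every coefficient shift and every covariate law in a given family.

Suppose that the samples share an unknown covariate density bounded by a multiple of a Gaussian density, and that $n+r\ge p+4$. We find the exact minimax risk among all debiased estimators, at zero shift and on average over Gaussian shifts. At zero shift it is attained by pooling followed by one step with a leverage-weighted pooled Hessian, even when $p>n$. For centered Gaussian covariates, the minimax excess risk at zero shift is an explicit rational function of $(n,r,p)$. For such covariates and a known bound on the shift, a uniform subsample of size $r\ge 4p+8$ comes within a factor $1+O(p^{-1/2}+p/r)$ of a lower bound that holds for debiased estimators under every subsampling scheme and source size.

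**Keywords:** Debiasing, Minimax lower bound, Random design, Subsampling, Transfer learning

## 1. Introduction

A large source sample can reduce the variance of an estimator, but it introduces bias when the source and target coefficients differ. Transfer methods therefore often fit a combined model and then correct it on the target. Wang and Wong (2026) apply this plan to sources too large to use in full. They choose a subsample aligned with the target, weight it by inverse probabilities, fuse it with the target data, and finish with a target Newton step. Their Theorem 4.1 assigns the result the limiting law of target-only training, and they credit the source with added stability. This leaves open how much an estimator can gain from the source once transfer bias has been removed.

Existing work on subsampling and transfer addresses different questions. Optimal subsampling approximates a fit to the source itself (Ma et al., 2015; Wang et al., 2018), and volume sampling removes the bias of least squares within one population (Dereziński et al., 2022). Penalized and shrinkage transfer estimators accept bias in exchange for lower variance (Chen et al., 2015; Wang and Lin, 2026). Minimax analyses of transfer give rates without restricting the bias (Li et al., 2022; Chakraborty and Maity, 2026).

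The closest work concerns regression with random covariates. Brown (1990) and Shaffer (1991) showed that knowledge of the covariate law can overturn the usual optimality of least squares. Spiess (2017) obtained an unbiased improvement for a subvector of coefficients when the controls are Gaussian and exogenous. Tarpey et al. (2014) studied the unbiased estimator that replaces the sample Gram matrix by its known mean. Yuval and Rosset (2022, 2023) developed related estimators and optimized their mixtures with least squares, mainly for a known covariate law. Bellec and Zhang (2023) debiased penalized estimators under Gaussian designs with known covariance. To our knowledge, the smallest risk among all unbiased transfer estimators has not been determined, nor has the value of a finite source sample with an unknown covariate law.

We study these questions in the linear model with Gaussian noise. Our construction keeps the two stages of Wang and Wong, fusion and one refinement step. It replaces their inverse target Hessian by a matrix obtained from averaging over reassignments of the covariates to the two samples. When the covariate laws agree, this removes transfer bias exactly and retains information from the source.

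We prove that, for a common covariate law satisfying the conditions of Section 3, this estimator is minimax among all debiased estimators, including nonlinear and randomized ones. The result is exact in finite samples at zero shift and for Gaussian averages of shifts. For centered Gaussian covariates with unknown covariance, and with $m=n+r$, the minimax excess risk at zero shift is

$$
\frac{p}{m-p-1}\left\{1+\frac{r(m-1)(m+2)}{nm(m-p)}\right\}. \tag{1.1}
$$

The target Newton step has excess risk $p/(n-p-1)$ when $n\ge p+2$. The possible improvement is thus small when $p\ll n$ and can be arbitrarily large as $p$ approaches $n$. For Gaussian covariates and bounded shifts, we also give a lower bound for every subsampling scheme that tolerates some residual bias.

Section 2 gives the model and the estimator. Section 3 states the results, Section 4 evaluates them numerically, and Section 5 concludes. The proofs are in the appendix.

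## 2. Debiased Transfer from a Subsample

We first define the class of estimators under study and then construct the refinement step.

### 2.1 Transfer Learning with an Aligned Subsample

The target sample and the source subsample satisfy

$$
y_T=X_T\theta+\varepsilon_T\in\mathbb R^n,\qquad y_S=X_S(\theta+\Delta)+\varepsilon_S\in\mathbb R^r, \tag{2.1}
$$

where the target coefficient $\theta\in\mathbb R^p$ and the shift $\Delta\in\mathbb R^p$ are unknown. Let $m=n+r$, and let $X$ be the stacked design, with rows $x_1^\top,\dots,x_m^\top$. Write

$$
G_T=X_T^\top X_T,\qquad G_S=X_S^\top X_S,\qquad G=G_T+G_S.
$$

Let $\mathcal D$ be the class of laws on $\mathbb R^p$ whose density is bounded by a multiple of some $N(0,tI)$ density. It is convex, and it contains all nondegenerate Gaussian laws and all bounded densities with bounded support. The rows of $X$ are independent, with law $P_T$ in the target and $P_S$ in the subsample. We consider three models.

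- In the *unaligned model*, $P_T$ and $P_S$ are arbitrary members of $\mathcal D$.
- In the *aligned model*, $P_T=P_S=P$ for an unknown $P\in\mathcal D$.
- In the *Gaussian model*, $P_T=P_S=P=N(0,\Sigma)$ for an unknown $\Sigma\succ0$.

Uniform sampling without replacement gives an aligned subsample when the domains share a covariate law, as in the concept-shift design (DGP 3) of Wang and Wong (2026). Rejection sampling gives one when the ratio of the target covariate density to the source covariate density is known and bounded.

An estimator $\hat\theta$ is *debiased* in a model if it is integrable and $\mathbb E\hat\theta=\theta$ for all $\theta$, all $\Delta$ and all covariate laws in that model. For $Q\succ0$, its risk is

$$
R_Q(\hat\theta;\theta,\Delta)=\mathbb E\|\hat\theta-\theta\|_Q^2,\qquad \|z\|_Q^2=z^\top Qz. \tag{2.2}
$$

For $Q=\mathbb E_{P_T}xx^\top$, this is the excess target risk under squared loss.

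### 2.2 Fusion and Refinement

When $n\ge p$, a target Newton step from any preliminary estimator $\tilde\theta$ gives

$$
\tilde\theta+G_T^{-1}X_T^\top(y_T-X_T\tilde\theta)=G_T^{-1}X_T^\top y_T. \tag{2.3}
$$

This is the step in equation (A.2) of Wang and Wong (2026), the form used in their proofs. It is debiased, but it depends on neither the subsample nor its weights.

To retain the source, fix $\gamma\ge0$ and define

$$
F=(I+\gamma G_S)^{-1}G_S,\qquad H=G_T+F,\qquad B=H^{-1}F,\qquad J=G_TH^{-1}F.
$$

The matrix $J=G_T-G_TH^{-1}G_T$ is symmetric and positive semidefinite. The fusion estimator is

$$
\tilde\theta_\gamma=H^{-1}\{X_T^\top y_T+(I+\gamma G_S)^{-1}X_S^\top y_S\}. \tag{2.4}
$$

For $\gamma>0$ it is least squares in (2.1) with penalty $\|\Delta\|^2/\gamma$, an estimator of the kind studied by Chen et al. (2015). For $\gamma=0$ it is pooled least squares.

For a function $f$ of the design, let $\bar f$ be the average of $f(OX)$ over a uniformly distributed $m\times m$ matrix $O$. In the aligned model $O$ is a permutation matrix, and in the Gaussian model it is an orthogonal matrix. The refined estimator is

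$$
\hat\theta_\gamma=\tilde\theta_\gamma+\Lambda X_T^\top(y_T-X_T\tilde\theta_\gamma),\qquad \Lambda=\bar B\bar J^{-1}. \tag{2.5}
$$

Given $X$, its bias is $(B-\Lambda J)\Delta$, and $\Lambda$ makes this average to zero.

For $\gamma=0$ the averages have closed forms. Let $h_i=x_i^\top G^{-1}x_i$ be the pooled leverages. In the aligned model,

$$
\hat\theta_0=\tilde\theta_0+\frac{m-1}{n}\,G_\circ^{-1}X_T^\top(y_T-X_T\tilde\theta_0),\qquad G_\circ=\sum_{i=1}^m(1-h_i)x_ix_i^\top. \tag{2.6}
$$

In the Gaussian model, $G_\circ$ is replaced by $\frac{m-p}{m+2}G$. Lemma 2 verifies both formulas.

**Remark 1** *Estimator (2.6) has no tuning parameter and costs $O(mp^2)$ operations. It inverts neither $G_T$ nor $G_S$, so each sample may have fewer than $p$ observations. The choice $\gamma=0$ affects only its risk: it is unbiased for every $\Delta$.*

## 3. Theoretical Properties

We use the following assumptions.

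**(A1)** Model (2.1) holds with $n,r\ge1$. The noise is $N(0,I_m)$ and is independent of $X$.

**(A2)** The covariates follow the aligned model or the Gaussian model.

**(A3)** The combined sample size satisfies $m\ge p+4$.

Gaussian noise is needed only for the lower bounds. The upper bounds use its first two moments, and any known noise variance can be scaled to one. Assumption (A2) is exact alignment of the covariate laws. Assumption (A3) ensures that (2.5) has finite risk.

We begin with a Cramér–Rao benchmark. It is classical in substance (compare Shaffer, 1991) and shows why some link between the covariate laws is needed.

**Theorem 3.1** *Suppose (A1) holds.*

(i) *In the unaligned model, no debiased estimator exists if $n<p$. If $n\ge p+2$, target least squares has the smallest risk among debiased estimators at every $(\theta,\Delta,P_T,P_S)$.*

(ii) *Under (A2)–(A3), every debiased estimator satisfies $R_Q\ge\frac mn\mathbb E\operatorname{tr}(QG^{-1})$ at every $(\theta,\Delta,P)$. For $P=N(0,\Sigma)$ and $Q=\Sigma$, this bound is $\frac pn\cdot\frac{m}{m-p-1}$.*

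Thus (2.3) is optimal among debiased estimators when nothing relates the two covariate laws. Under alignment, the optimal risk is described by

$$
V_\gamma=\overline{H^{-1}}+\bar B\bar J^{-1}\bar B^\top,\qquad v_Q(\gamma)=\mathbb E\operatorname{tr}(QV_\gamma). \tag{3.1}
$$

Put $\kappa_p=(\sqrt{p+2}+\sqrt2)^2$, so that $\kappa_p/p=1+O(p^{-1/2})$. For a fixed $P$, define

$$
\mathcal M_Q(\delta)=\inf_{\hat\theta\ \mathrm{debiased}}\ \sup_{\theta\in\mathbb R^p,\ \|\Delta\|\le\delta}R_Q(\hat\theta;\theta,\Delta).
$$

The competing estimators may be nonlinear, randomized and tailored to $P$ and $Q$. They must be unbiased throughout the model.

**Theorem 3.2** *Suppose (A1)–(A3) hold. Fix $P$ in the model and $Q\succ0$.*

(i) *For every $\gamma\ge0$, the estimator $\hat\theta_\gamma$ is debiased and attains*

$$
\inf_{\hat\theta\ \mathrm{debiased}}\ \sup_{\theta\in\mathbb R^p}\ \mathbb E_{\Delta\sim N(0,\gamma I)}R_Q(\hat\theta;\theta,\Delta)=v_Q(\gamma).
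$$

*In particular, $\mathcal M_Q(0)=v_Q(0)$.*

(ii) *For every $\delta>0$, we have $\mathcal M_Q(\delta)\ge(p/\kappa_p)\,v_Q(\delta^2/p)$. If $P$ is spherically symmetric, then also $\mathcal M_I(\delta)\le v_I(\delta^2/p)$.*

The estimator $\hat\theta_\gamma$ uses neither $P$ nor $Q$. Part (i) therefore says that one estimator is exactly optimal for all covariate laws in the model and all quadratic losses at once. For spherically symmetric $P$, part (ii) determines the minimax risk over a ball of shifts within the factor $\kappa_p/p$, uniformly in $n$, $r$ and $\delta$.

**Theorem 3.3** *Suppose (A1)–(A3) hold.*

(i) *In the aligned model,*

$$
V_0=G^{-1}+\frac{r(m-1)}{nm}G_\circ^{-1},\qquad \frac mnG^{-1}\preceq V_0\preceq\frac{1}{1-\max_ih_i}\cdot\frac mnG^{-1}.
$$

(ii) *In the Gaussian model, $\mathcal M_\Sigma(0)$ equals (1.1).*

(iii) *In the aligned model with $P=N(0,\Sigma)$, the ratio of $\mathcal M_\Sigma(0)$ to (1.1) lies between $1$ and*

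$$
1+\frac{2(p+2)}{(m+2)(m-p-2)}.
$$

Part (i) describes what the source contributes at zero shift. Up to a leverage factor, it replaces the inverse target Hessian by $n^{-1}(G/m)^{-1}$. The sample size remains $n$, while the conditioning becomes that of all $m$ observations. Part (iii) shows that unbiasedness for every law in $\mathcal D$ costs little more than unbiasedness for Gaussian laws alone when $m-p$ is large.

We next allow arbitrary subsampling schemes and some residual bias. Let $W_n$ be the $p\times p$ Gram matrix of an $n\times p$ standard Gaussian matrix, and set

$$
j(\gamma)=\frac1p\mathbb E\operatorname{tr}\{W_n(I+\gamma W_n)^{-1}\},\qquad \psi(\gamma)=p\left\{\frac1{j(\gamma)}-\gamma\right\}. \tag{3.2}
$$

**Theorem 3.4** *Suppose (A1) holds, $P_T=N(0,\Sigma)$ and $\delta>0$.*

(i) *Fix the source coefficient $\theta_S$. Let $\hat\theta$ use the target sample, $\Sigma$, $\theta_S$, and any independent data whose law does not depend on $\theta$. Suppose that $\|\mathbb E\hat\theta-\theta\|_\Sigma\le\beta\delta$ whenever $\|\theta-\theta_S\|_\Sigma\le\delta$. Then*

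$$
\sup_{\|\theta-\theta_S\|_\Sigma\le\delta}\mathbb E\|\hat\theta-\theta\|_\Sigma^2\ \ge\ \left(\sqrt{p/\kappa_p}-\beta\right)_+^2\psi(\delta^2/p).
$$

(ii) *In the Gaussian model, let $k=\lfloor r/2\rfloor\ge p+2$. The estimator (A.7), which uses $\delta$ but not $\Sigma$, is debiased. For every $\Sigma$ it satisfies*

$$
\sup_{\theta,\ \|\Delta\|_\Sigma\le\delta}R_\Sigma(\hat\theta;\theta,\Delta)\le\left(1-\frac{p+1}{k}\right)^{-2}\psi(\delta^2/p).
$$

(iii) *In the Gaussian model, let $p\to\infty$, $p/n\to\phi\in(0,\infty)$ and $r/p\to\infty$, with $\delta$ fixed. The minimax excess risk of debiased estimators over $\|\Delta\|_\Sigma\le\delta$ converges to the positive root $s$ of*

$$
s^2-\{\phi+(\phi-1)\delta^2\}s-\phi\delta^2=0. \tag{3.3}
$$

The independent data in part (i) may be the entire source sample together with the random seeds of an optimizer. The bound therefore covers subsampling probabilities that depend on the target, inverse probability weights, and particle swarm search. In the Gaussian model, no such scheme can give a debiased estimator whose worst-case risk is smaller than that of (A.7) by more than a factor $1+O(p^{-1/2}+p/r)$, provided $r\ge4p+8$. A cost of order $p/m$ is unavoidable at zero shift: by Theorem 3.1(ii), coming within $1+\epsilon$ of $\psi(0)=p/n$ requires $n+r\ge(p+1)/\epsilon$.

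**Remark 2** *The root of (3.3) tends to $\phi$ as $\delta\to0$. As $\delta\to\infty$, it tends to the least squares value $\phi/(1-\phi)$ if $\phi<1$, grows like $\delta$ if $\phi=1$, and grows like $(\phi-1)\delta^2$ if $\phi>1$.*

**Remark 3** *The proofs combine completeness of order statistics (Halmos, 1946) with the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Priors of small Fisher information on a ball appear in Bickel (1981), and lower bounds under bias constraints are developed by Derumigny and Schmidt-Hieber (2023). With $\Sigma=I$ and $\theta_S$ known, $\psi$ is the risk of ridge regression rescaled to be unbiased. This rescaling is familiar from communication theory (Cioffi et al., 1995) and is related to the degrees-of-freedom correction of Bellec and Zhang (2023). The contributions here are the step (2.5), its exact optimality for an unknown covariate law, and the finite-subsample bounds.*

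## 4. Numerical Examples

Table 1 evaluates the exact formulas at zero shift in the Gaussian model. No simulation is involved. The dimensions 50, 384 and 2048 are the feature dimensions used by Wang and Wong (2026), although their two applications are classification problems.

**Table 1: Excess target risk with $n=2000$**

| $p$ | $r$ | Target Newton step | Minimax debiased, (1.1) | Limit as $r\to\infty$ |
|---|---|---|---|---|
| 50 | 1000 | 0.02565 | 0.02558 | 0.02500 |
| 384 | 10000 | 0.2378 | 0.2038 | 0.1920 |
| 1800 | 10000 | 9.045 | 1.215 | 0.900 |
| 2048 | 10000 | undefined | 1.447 | 1.024 |

The first row matches their concept-shift simulation. By Theorem 3.1(ii), no debiased estimator can improve on target least squares there by more than $0.0007$, whatever the shift or the source size. The differences of $0.02$ and more in their Table 3 therefore cannot be gaps in expected risk between target least squares and a debiased estimator. The last two rows show that the choice of refinement matters greatly when $p$ is comparable to $n$.

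## 5. Concluding Remarks

In the linear model, the value of a source to a debiased estimator depends on what is known about its covariates. If the two covariate laws are unrelated, the target Newton step is optimal. If they agree, the optimal step is (2.5), under the criteria of Theorem 3.2(i). For Gaussian covariates in high dimension, a uniform subsample whose size is a large multiple of $p$ gives nearly the smallest possible worst-case risk.

The constructions require exact alignment, and the bounds over balls of shifts use a known radius and leave the factor $\kappa_p/p$. For $\gamma>0$ we do not give a fast algorithm for the averages in (2.5). Approximate alignment, logistic loss and Wasserstein-robust risk are not treated here.

## Appendix A. Technical Proofs

### A.1 Notation and Lemmas

Write $e=\hat\theta-\theta$, $\eta_T=X_T^\top\varepsilon_T$ and $\eta_S=X_S^\top\varepsilon_S$. Matrix norms are operator norms unless marked $F$. Averaging over external randomization preserves the mean and does not increase the risk, so we may take estimators to be nonrandomized.

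Let $\mathcal S$ be the pair of unordered covariate samples in the unaligned model, the unordered pooled covariate sample in the aligned model, and $G$ in the Gaussian model. In each case $G$ is a function of $\mathcal S$, and the law of $X$ given $\mathcal S$ does not depend on the covariate laws. We write $\bar f=\mathbb E[f\mid\mathcal S]$, which agrees with Section 2.2.

The statistic $\mathcal S$ is complete. In the Gaussian model this is completeness of a full exponential family. In the aligned model, suppose that a symmetric integrable $f$ satisfies $\int f\,dP^m=0$ for all $P\in\mathcal D$. Take $P$ proportional to $\sum_it_iP_i$ and extract the coefficient of $t_1\cdots t_m$. This gives $\int f\,dP_1\cdots dP_m=0$. Taking the $P_i$ uniform on boxes shows that $f=0$ almost everywhere. In the unaligned model, apply this argument to each sample.

For a design with independent $N(0,\Sigma)$ rows and at least $p$ rows, left orthogonal invariance gives

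$$
X=UG^{1/2},\qquad U\text{ uniform on }\{U^\top U=I\}\text{ and independent of }G. \tag{A.1}
$$

When $m>p$, the rows $u_i$ of $U$ are spherically symmetric, and $h_i=\|u_i\|^2\sim\mathrm{Beta}(p/2,(m-p)/2)$. Hence $\mathbb E\sum_if(h_i)u_iu_i^\top=(m/p)\mathbb E\{h_1f(h_1)\}I$. In particular, under (A3),

$$
\mathbb E\sum_i(1-h_i)u_iu_i^\top=\frac{m-p}{m+2}I,\qquad \mathbb E\sum_i\frac{u_iu_i^\top}{1-h_i}=\frac{m}{m-p-2}I. \tag{A.2}
$$

We also use the inverse Wishart mean $\mathbb EG^{-1}=\Sigma^{-1}/(m-p-1)$.

**Lemma 1 (Conditional unbiasedness)** *Under (A1), let $\hat\theta$ be debiased in any of the three models. For almost every $\mathcal S$ and all $(\theta,\Delta)$,*

$$
\mathbb E[e\mid\mathcal S]=0,\qquad \mathbb E[e\eta_T^\top\mid\mathcal S]=I.
$$

*Moreover, $\bar G_T$ is invertible, and $\mathbb E[e^\top Qe\mid\mathcal S]\ge\operatorname{tr}(Q\bar G_T^{-1})$ for every $Q\succeq0$.*

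*Proof.* Put $\theta_S=\theta+\Delta$. By completeness, outside one null set we have $\mathbb E[\|\hat\theta\|\mid\mathcal S]<\infty$ and $\mathbb E[\hat\theta\mid\mathcal S]=\theta$ for all rational $(\theta,\theta_S)$. Given $\mathcal S$, the likelihood ratio with respect to the parameter $(0,0)$ is

$$
\exp\{\theta^\top X_T^\top y_T+\theta_S^\top X_S^\top y_S-\theta^\top G_T\theta/2-\theta_S^\top G_S\theta_S/2\}.
$$

The quadratic terms are bounded given $\mathcal S$, because $G_T,G_S\preceq G$. Integrability at all rational parameters thus makes $\|\hat\theta\|\exp(c\|X_T^\top y_T\|+c\|X_S^\top y_S\|)$ conditionally integrable for every $c$.

It follows that the conditional mean is continuous, equals $\theta$ at every parameter, and can be differentiated under the integral. Differentiating in $\theta$ with $\theta_S$ fixed gives the second identity.

We have $\mathbb E[\eta_T\eta_T^\top\mid\mathcal S]=\bar G_T$. If $\bar G_Tz=0$, then $\eta_T^\top z=0$ almost surely given $\mathcal S$, and so $z=\mathbb E[e\eta_T^\top\mid\mathcal S]z=0$. Finally, take conditional expectations in $e^\top Qe\ge2e^\top Qw-w^\top Qw$ with $w=\bar G_T^{-1}\eta_T$. □

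For $d\in\mathbb R^p$, define

$$
s(d)=\eta_T+(I+\gamma G_S)^{-1}(\eta_S+G_Sd),\qquad w(d)=H^{-1}s(d)+\Lambda\{\eta_T-G_TH^{-1}s(d)\}. \tag{A.3}
$$

Substituting (2.1) into (2.4) and (2.5) gives $\hat\theta_\gamma-\theta=w(\Delta)$.

**Lemma 2 (Moments of the refined estimator)** *Under (A1)–(A3), $\hat\theta_\gamma$ is well defined, has finite risk and is debiased, and (2.6) and its Gaussian version hold. If $d$ is centered, has covariance $\gamma I$ and is independent of $(X,\varepsilon)$, then*

$$
\mathbb E[w(d)w(d)^\top\mid\mathcal S]=V_\gamma.
$$

*Proof.* Let $B_0=G^{-1}G_S$ and $J_0=G_TG^{-1}G_S$ be the matrices at $\gamma=0$. Under a random permutation, two given distinct rows fall in the target and the source, respectively, with probability $nr/\{m(m-1)\}$. In the aligned model, therefore,

$$
\bar B_0=\frac rmI,\qquad \bar J_0=\frac{nr}{m(m-1)}\sum_{i\ne l}x_ix_i^\top G^{-1}x_lx_l^\top=\frac{nr}{m(m-1)}G_\circ. \tag{A.4}
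$$

In the Gaussian model we average further given $G$. By (A.2), this replaces $G_\circ$ by $\frac{m-p}{m+2}G$. These identities give (2.6) and its Gaussian version.

We next check existence and integrability. Put $\tau=1+\gamma\|G\|$ and $\chi=\max_i(1-h_i)^{-1}$, which is finite almost surely. We have $G_S/\tau\preceq F\preceq G_S$ and

$$
z^\top Jz=\min_{z'}\{(z-z')^\top G_T(z-z')+z'^\top Fz'\}.
$$

Hence $H\succeq G/\tau$ and $J_0/\tau\preceq J\preceq G$. Since $G_\circ\succeq G/\chi$, the matrix $\bar J$ is invertible. Also, $F\preceq H$ gives $\|B\|^2\le\|H^{-1}\|\|F\|\le\tau\|G^{-1}\|\|G\|$. Consequently, in both models,

$$
(1+\|G\|)\operatorname{tr}V_\gamma+\|B\|^2\le C\chi(1+\|G\|)^4(1+\|G^{-1}\|)^2, \tag{A.5}
$$

where $C$ depends only on $n,r,p,\gamma$.

Under $P=N(0,tI)$, the variable $\chi$ is integrable and independent of $G$. All moments of $\|G\|$ are finite. Each diagonal entry of $tG^{-1}$ is the reciprocal of a $\chi^2_{m-p+1}$ variable, so (A3) gives $\|G^{-1}\|$ finite moments of all orders below $5/2$. By Hölder's inequality, the right side of (A.5) is integrable. The definition of $\mathcal D$ extends this to every $P\in\mathcal D$.

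Now let $d$ be as in the statement. Given $X$, the vector $s(d)$ has covariance

$$
G_T+(I+\gamma G_S)^{-2}(G_S+\gamma G_S^2)=H,
$$

and its covariance with $\eta_T$ is $G_T$. Thus $\eta_T-G_TH^{-1}s(d)$ is uncorrelated with $s(d)$ and has covariance $J$. It follows that $\mathbb E[w(d)w(d)^\top\mid X]=H^{-1}+\Lambda J\Lambda^\top$. Averaging given $\mathcal S$ yields $V_\gamma$.

Finally, $w(\Delta)=w(0)+(B-\Lambda J)\Delta$. Here $w(0)$ is centered given $X$, and

$$
\mathbb E[\|w(0)\|^2\mid\mathcal S]\le\operatorname{tr}V_\gamma,\qquad \overline{\|\Lambda J\|_F^2}\le\|G\|\operatorname{tr}V_\gamma.
$$

The risk is finite by (A.5). The estimator is unbiased because $\bar B-\Lambda\bar J=0$. □

**Lemma 3 (Information inequality)** *Suppose (A1)–(A3) hold. For $\gamma>0$, let $\rho$ be the $N(0,\gamma I)$ density or a compactly supported $C^1$ density whose score $\xi=\nabla\log\rho$ has covariance $I/\gamma$. For $\gamma=0$, let $\rho$ be the point mass at zero. Every debiased estimator satisfies*

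$$
\sup_\theta\mathbb E_{\Delta\sim\rho}R_Q(\hat\theta;\theta,\Delta)\ge v_Q(\gamma).
$$

*Proof.* Denote the left side by $L$, and assume that it is finite. Draw $\Delta\sim\rho$ and $\theta\sim N(0,I/t)$ independently of each other and of $(X,\varepsilon)$. Put $\zeta=-t\theta$. Then $\mathbb Ee^\top Qe\le L$.

Given $X$, the logarithm of the joint density of $(y,\theta,\Delta)$ has gradient $\eta_T+\eta_S+\zeta$ in $\theta$ and gradient $\eta_S+\xi$ in $\Delta$. Integration by parts in these two variables gives

$$
\mathbb E[e(\eta_T+\eta_S+\zeta)^\top\mid X]=I,\qquad \mathbb E[e(\eta_S+\xi)^\top\mid X]=0.
$$

The boundary terms vanish, and Cauchy–Schwarz justifies the interchange of integrals. For $\gamma=0$ only the first identity is needed.

Put $d=-\gamma\xi$, with $d=0$ when $\gamma=0$. This vector is centered and has covariance $\gamma I$. Since $(I+\gamma G_S)^{-1}=I-\gamma F$,

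$$
s(d)+\zeta=(\eta_T+\eta_S+\zeta)-\gamma F(\eta_S+\xi).
$$

Hence $\mathbb E[e\{s(d)+\zeta\}^\top\mid X]=I$.

Let $K=(I-\Lambda G_T)H^{-1}$, and define

$$
w_t=w(d)+K\zeta=K\{s(d)+\zeta\}+\Lambda\eta_T.
$$

The coefficient $K$ is a function of $X$, so the identity just proved applies to the first term. The coefficient $\Lambda$ is a function of $\mathcal S$, so Lemma 1 applies to the second. Using $G_TH^{-1}=I-B^\top$, we obtain

$$
\mathbb E[w_te^\top\mid\mathcal S]=\bar K+\Lambda=\overline{H^{-1}}+\Lambda\bar B^\top=V_\gamma.
$$

Lemma 2 and the independence of $\zeta$ give $\mathbb E[w_tw_t^\top\mid\mathcal S]=V_\gamma+t\,\overline{KK^\top}$.

Let $E_c$ be the $\mathcal S$-measurable event on which $\|G\|$, $\|G^{-1}\|$ and $\|\Lambda\|$ are at most $c$. The matrix $K$ is bounded on this event, and

$$
L\ge\mathbb E[1_{E_c}(2e^\top Qw_t-w_t^\top Qw_t)]=\mathbb E[1_{E_c}\operatorname{tr}(QV_\gamma)]-t\,\mathbb E[1_{E_c}\operatorname{tr}(QKK^\top)].
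$$

Let $t\to0$ and then $c\to\infty$. □

**Lemma 4 (A prior on the ball)** *There is a $C^1$ density supported on $\{\|z\|\le\delta\}$ whose score is centered and has covariance $(\kappa_p/\delta^2)I$.*

*Proof.* Take $\rho(z)\propto(1-\|z\|^2/\delta^2)_+^a$ with $a=1+\sqrt{(p+2)/2}$. Then $b=\|z\|^2/\delta^2$ has the $\mathrm{Beta}(p/2,a+1)$ law, and

$$
\mathbb E\|\xi\|^2=\frac{4a^2}{\delta^2}\mathbb E\frac{b}{(1-b)^2}=\frac{p\,a(p+2a)}{(a-1)\delta^2}=\frac{p\kappa_p}{\delta^2}.
$$

Spherical symmetry gives the claim. □

**Lemma 5 (Properties of $\psi$)** *The function $\psi$ is concave and nondecreasing, with $\psi(0)=p/n$. For $\gamma,t\ge0$,*

$$
\psi(\gamma+t)\le\{1+(p+1)t\}\psi(\gamma). \tag{A.6}
$$

*Proof.* Let $\lambda$ be a uniformly chosen eigenvalue of $W_n$, and let $g=\lambda/(1+\gamma\lambda)$. Then $j=\mathbb Eg$ and $\partial_\gamma g=-g^2$. Cauchy–Schwarz gives

$$
\psi'=p\left\{\frac{\mathbb Eg^2}{(\mathbb Eg)^2}-1\right\}\ge0,\qquad \psi''=\frac{2p\{(\mathbb Eg^2)^2-\mathbb Eg\,\mathbb Eg^3\}}{(\mathbb Eg)^3}\le0.
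$$

Since $\mathbb E\lambda=n$ and $\mathbb E\lambda^2=n(n+p+1)$, we have $\psi(0)=p/n$ and $\psi'(0)=(p+1)\psi(0)$. Thus $\psi(\gamma+t)\le\psi(\gamma)+t(p+1)\psi(0)$, which implies (A.6). □

### A.2 Proof of Theorem 3.1

In the unaligned model, $\bar G_T=G_T$. By Lemma 1, a debiased estimator can exist only if this matrix is invertible, which requires $n\ge p$. The same lemma gives $R_Q\ge\mathbb E\operatorname{tr}(QG_T^{-1})$. This is the risk of target least squares, which is finite on $\mathcal D$ when $n\ge p+2$.

In the other two models, $\bar G_T=(n/m)G$. Lemma 1 and the inverse Wishart mean give part (ii). □

### A.3 Proof of Theorem 3.2

**Part (i).** Lemma 2 with $d=\Delta\sim N(0,\gamma I)$ shows that $\hat\theta_\gamma$ has average risk $v_Q(\gamma)$ at every $\theta$. Lemma 3 gives the matching lower bound.

**Part (ii).** Put $\gamma=\delta^2/p$ and $\gamma_1=\delta^2/\kappa_p<\gamma$. Lemmas 3 and 4 give $\mathcal M_Q(\delta)\ge v_Q(\gamma_1)$. The average risk of $\hat\theta_{\gamma_1}$ under $\Delta\sim N(0,tI)$ has the form $a+bt$ with $a,b\ge0$. By part (i),

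$$
v_Q(\gamma)\le a+b\gamma\le\frac\gamma{\gamma_1}(a+b\gamma_1)=\frac{\kappa_p}{p}v_Q(\gamma_1).
$$

This proves the lower bound.

For $Q=I$, the risk of $\hat\theta_\gamma$ is $\mathbb E\|w(0)\|^2+\Delta^\top\Xi\Delta$, where $\Xi=\mathbb E(B-\Lambda J)^\top(B-\Lambda J)$. If $P$ is spherically symmetric, rotation equivariance makes $\Xi$ a multiple of $I$. The largest risk on the ball then equals the average risk under $N(0,\delta^2I/p)$, which is $v_I(\delta^2/p)$. □

### A.4 Proof of Theorem 3.3

**Part (i).** The formula for $V_0$ follows from (A.4). The upper bound follows from $G_\circ\succeq(1-\max_ih_i)G$. For the lower bound, apply Lemma 1 to $\hat\theta_0$ at $\Delta=0$, where $\mathbb E[ee^\top\mid\mathcal S]=V_0$.

**Part (ii).** Replacing $G_\circ$ by $\frac{m-p}{m+2}G$ gives

$$
V_0=\left\{1+\frac{r(m-1)(m+2)}{nm(m-p)}\right\}G^{-1}.
$$

Now use Theorem 3.2(i) and $\mathbb E\operatorname{tr}(\Sigma G^{-1})=p/(m-p-1)$.

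**Part (iii).** An estimator debiased in the aligned model is debiased in the Gaussian model, so the ratio is at least one.

For the upper bound, let $D=\operatorname{diag}(1-h_i)$. By (A.1), $G_\circ=G^{1/2}U^\top DUG^{1/2}$. Since $U^\top U=I$, we have $(U^\top DU)^{-1}\preceq U^\top D^{-1}U$. Then (A.2) gives

$$
\mathbb E[G_\circ^{-1}\mid G]\preceq\frac{m}{m-p-2}G^{-1}.
$$

The ratio is therefore at most $m(m-p)/\{(m+2)(m-p-2)\}$, which is the stated factor. □

### A.5 Proof of Theorem 3.4

**Part (i).** A linear change of coordinates and a translation reduce the problem to $\Sigma=I$ and $\theta_S=0$. Assume that the supremum is finite. Draw $\theta$ from the density of Lemma 4, with score $\xi$, and put $\gamma=\delta^2/\kappa_p$. Integration by parts and the bias condition give

$$
\mathbb E[e(\eta_T+\xi)^\top\mid X_T]=I,\qquad |\mathbb Ee^\top\xi|\le\beta\delta\sqrt{p/\gamma}=\beta\sqrt{p\kappa_p}.
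$$

Write $\psi=\psi(\gamma)$, $a=1/\{\gamma j(\gamma)\}$ and $C=(G_T+I/\gamma)^{-1}$. From (3.2),

$$
a\,\mathbb E\operatorname{tr}C=\psi=p\gamma(a-1).
$$

Let $w=aC(\eta_T+\xi)-(\psi/p)\xi$. Given $X_T$, the vectors $\eta_T$ and $\xi$ are independent and centered, with covariances $G_T$ and $I/\gamma$. Therefore

$$
\mathbb E\|w\|^2=a\psi-2(a-1)\psi+(a-1)\psi=\psi,\qquad \mathbb Ee^\top w\ge\psi\left(1-\beta\sqrt{\kappa_p/p}\right).
$$

Cauchy–Schwarz yields $\mathbb E\|e\|^2\ge\psi(\gamma)(1-\beta\sqrt{\kappa_p/p})_+^2$. Concavity in Lemma 5 gives $\psi(\gamma)\ge(p/\kappa_p)\psi(\delta^2/p)$, which proves the bound.

**Part (ii).** Let $\check\theta$ be least squares on the first $k$ source observations. Let $W$ be the Gram matrix of the $\ell=n+k$ covariate vectors formed by the target sample and the next $k$ source observations. Put

$$
\gamma=\frac{\delta^2}{p}+\frac1{k-p-1},\qquad g(\lambda)=\frac{\lambda}{1+\gamma\lambda},\qquad Z=\ell W^{-1/2}G_TW^{-1/2}.
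$$

By (A.1), $Z$ is independent of $W$. Its law is invariant under orthogonal conjugation and does not depend on $\Sigma$. Thus $\mathbb Eg(Z)=cI$ for a constant $c>0$ determined by $n,k,p,\delta$. Define

$$
\hat\theta=\check\theta+c^{-1}(W/\ell+\gamma G_T)^{-1}X_T^\top(y_T-X_T\check\theta). \tag{A.7}
$$

This estimator is equivariant under invertible linear changes of the covariates, so we may take $\Sigma=I$. With $N=I-g(Z)/c$, its error is

$$
e=W^{-1/2}NW^{1/2}(\check\theta-\theta)+c^{-1}(W/\ell+\gamma G_T)^{-1}\eta_T. \tag{A.8}
$$

We first compute a Wishart moment. The product $(W^{-1})_{11}W_{11}$ is the squared length of the first column of the design divided by its squared distance from the span of the others. It has the law of $1+\chi^2_{p-1}/\chi^2_{\ell-p+1}$ with independent chi-square variables, and so has mean $(\ell-2)/(\ell-p-1)$. Since $\sum_i(W^{-1})_{1i}W_{i1}=1$, each off-diagonal product has mean $-1/(\ell-p-1)$. Diagonalizing $N$ and using the orthogonal invariance of $W$ gives

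$$
\mathbb E[\operatorname{tr}(W^{-1}NWN)\mid N]=\frac{(\ell-1)\operatorname{tr}N^2-(\operatorname{tr}N)^2}{\ell-p-1}\le\omega\operatorname{tr}N^2,\qquad \omega=\frac{\ell}{\ell-p-1}.
$$

The vector $\check\theta-\theta$ is independent of $(W,Z)$ and has second moment matrix $\Delta\Delta^\top+I/(k-p-1)$. Its trace is at most $p\gamma$. By rotation invariance, $\mathbb E[W^{1/2}NW^{-1}NW^{1/2}]$ is a multiple of $I$. Writing $c_2=p^{-1}\mathbb E\operatorname{tr}g(Z)^2$, the mean square of the first term of (A.8) is therefore at most

$$
\gamma\omega\,\mathbb E\operatorname{tr}N^2=\omega p\gamma(c_2/c^2-1).
$$

The second term is centered given the covariates and $\check\theta$. Since $\lambda/(1+\gamma\lambda)^2=g(\lambda)-\gamma g(\lambda)^2$, its mean square is

$$
c^{-2}\ell\,\mathbb E\operatorname{tr}\{W^{-1}Z(I+\gamma Z)^{-2}\}=\omega p(c-\gamma c_2)/c^2.
$$

Adding the two terms gives $\mathbb E\|e\|^2\le\omega p(1/c-\gamma)$ on the ball. The same calculation shows that the risk is finite for every $\Delta$. Because $N$ is centered and independent of $(W,\check\theta)$, equation (A.8) also gives $\mathbb Ee=0$.

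It remains to compare $c$ with $j(\gamma)$. The matrix $G_T=W^{1/2}ZW^{1/2}/\ell$ has the same eigenvalues as $Z^{1/2}WZ^{1/2}/\ell$, whose mean given $Z$ is $Z$. The map $A\mapsto\operatorname{tr}g(A)$ is concave on positive semidefinite matrices. Jensen's inequality gives $j(\gamma)\le c$. By (A.6),

$$
\mathbb E\|e\|^2\le\omega\psi(\gamma)\le\frac{\ell}{\ell-p-1}\cdot\frac{k}{k-p-1}\,\psi(\delta^2/p).
$$

Since $\ell\ge k$, this proves part (ii).

**Part (iii).** By part (i) with $\beta=0$ and part (ii), the ratio of the minimax risk to $\psi(\delta^2/p)$ tends to one. Let $q_p=p^{-1}\mathbb E\operatorname{tr}(I+\delta^2W_n/p)^{-1}$. Then (3.2) reads $\psi(\delta^2/p)=\delta^2q_p/(1-q_p)$.

The theorem of Marchenko and Pastur (1967) states that, for $\lambda>0$, the quantity $p^{-1}\mathbb E\operatorname{tr}(W_n/n+\lambda I)^{-1}$ converges to the positive solution $\mu$ of

$$
\frac1\mu=\lambda+\frac1{1+\phi\mu}.
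$$

The convergence is locally uniform in $\lambda$. Taking $\lambda=\phi/\delta^2$ gives $q_p\to q=\lambda\mu\in(0,1)$, with $q/(1-q)=\phi/\delta^2+\phi q$. Hence $s=\delta^2q/(1-q)$ satisfies $s=\phi\{1+\delta^2s/(s+\delta^2)\}$, which is (3.3). □

## References

Bellec, P. C. and Zhang, C.-H. (2023). Debiasing Convex Regularized Estimators and Interval Estimation in Linear Models. *Annals of Statistics*, 51 (2), 391-436.

Bickel, P. J. (1981). Minimax Estimation of the Mean of a Normal Distribution when the Parameter Space is Restricted. *Annals of Statistics*, 9 (6), 1301-1309.

Brown, L. D. (1990). An Ancillarity Paradox Which Appears in Multiple Linear Regression. *Annals of Statistics*, 18 (2), 471-493.

Chakraborty, A. and Maity, S. (2026). The Statistical Cost of Adaptation in Multi-Source Transfer Learning. *arXiv:2605.09471*.

Chen, A., Owen, A. B., and Shi, M. (2015). Data Enriched Linear Regression. *Electronic Journal of Statistics*, 9 (1), 1078-1112.

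Cioffi, J. M., Dudevoir, G. P., Eyuboglu, M. V., and Forney, G. D. (1995). MMSE Decision-Feedback Equalizers and Coding. I. Equalization Results. *IEEE Transactions on Communications*, 43 (10), 2582-2594.

Dereziński, M., Warmuth, M. K., and Hsu, D. (2022). Unbiased Estimators for Random Design Regression. *Journal of Machine Learning Research*, 23. arXiv:1907.03411.

Derumigny, A. and Schmidt-Hieber, J. (2023). On Lower Bounds for the Bias-Variance Trade-Off. *Annals of Statistics*, 51 (4), 1510-1533.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees Inequality: A Bayesian Cramér-Rao Bound. *Bernoulli*, 1, 59-79.

Halmos, P. R. (1946). The Theory of Unbiased Estimation. *Annals of Mathematical Statistics*, 17 (1), 34-43.

Li, S., Cai, T. T., and Li, H. (2022). Transfer Learning for High-Dimensional Linear Regression: Prediction, Estimation and Minimax Optimality. *Journal of the Royal Statistical Society, Series B*, 84 (1), 149-173.

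Ma, P., Mahoney, M. W., and Yu, B. (2015). A Statistical Perspective on Algorithmic Leveraging. *Journal of Machine Learning Research*, 16, 861-911.

Marchenko, V. A. and Pastur, L. A. (1967). Distribution of Eigenvalues for Some Sets of Random Matrices. *Mathematics of the USSR-Sbornik*, 1 (4), 457-483.

Shaffer, J. P. (1991). The Gauss-Markov Theorem and Random Regressors. *The American Statistician*, 45 (4), 269-273.

Spiess, J. (2017). Unbiased Shrinkage Estimation. *arXiv:1708.06436*.

Tarpey, T., Ogden, R. T., Petkova, E., and Christensen, R. (2014). A Paradoxical Result in Estimating Regression Coefficients. *The American Statistician*, 68 (4), 271-276.

Wang, H., Zhu, R., and Ma, P. (2018). Optimal Subsampling for Large Sample Logistic Regression. *Journal of the American Statistical Association*, 113 (522), 829-844.

Wang, R. and Lin, X. (2026). Divide-and-Shrink: An Efficient and Heterogeneity-Agnostic Approach for Transfer Estimation Using Summary Statistics. *arXiv:2606.08981*.

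Wang, T. and Wong, W. K. (2026). Doubly Debiased Robust Subsampling for Transfer Learning. *Journal of Machine Learning Research*, 27, 1-53.

Yuval, O. and Rosset, S. (2022). Semi-Supervised Empirical Risk Minimization: Using Unlabeled Data to Improve Prediction. *Electronic Journal of Statistics*, 16 (1). arXiv:2009.00606.

Yuval, O. and Rosset, S. (2023). Mixed Semi-Supervised Generalized-Linear-Regression with Applications to Deep-Learning and Interpolators. *arXiv:2302.09526*.
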